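# Semi-supervised learning with summary statistics: the trade-off between unlabeled data and summary length

Claude

*Autonomous unpublished manuscript*

**Abstract**

When labeled data cannot leave their sources, a regression function may be learned from public unlabeled data and an additive summary of the labeled sample. Qin and Guo showed that their algorithm LESS does this at the minimax rate $m^{-r/(2r+s)}$, with $m$ labeled and $n\ge\max\{m,m^{2/(2r+s)}\}$ unlabeled points. Here $r$ and $s$ are the regularity and capacity exponents. Under the same assumptions on regularity, capacity and noise, we attain this rate for every $n\gtrsim m^{1/(2r+s)}\log m$, with an additive summary whose length is of order

$$D_{m,n}=m^{\frac{s}{2r+s}}\max\{1,m/n\}^{\frac{s}{2r+s-1}}.$$

We prove that this length is optimal up to one logarithm, throughout the range of $n$. A summary of $O(D_{m,n}\log m)$ bits suffices. In the worst case over kernels, no mergeable summary of $o(D_{m,n})$ bits supports the minimax rate, whatever features and estimator are used.

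**Keywords:** distributed learning, semi-supervised learning, empirical features, mergeable summaries, minimax lower bounds

**Mathematics Subject Classification 2020:** 68T05, 68Q32, 62G08

## 1 Introduction

Holders of sensitive data are often willing to release sums over their records, but not the records themselves. Qin and Guo [17] built a kernel method, LESS, on such sums. It extracts features from a public unlabeled sample and collects only their correlations with the labels. Its output does not depend on how the labeled data are divided among sources. However, its guarantee needs at least as many public points as private ones, and sometimes many more. Nyström methods [18] need few points to build features, but they use the whole Gram matrix of the features, which squares the length of the summary.

We determine how long the summary must be for a given amount of unlabeled data. Our contributions are as follows.

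- A new algorithm, **S-LESS** (sketched LESS), attains the minimax rate with polynomially fewer unlabeled than labeled points. It takes one round and allows sources of any size.
- Its summary is polynomially shorter than the Gram matrix whenever $n=m^\nu$ with $\nu>1/(2r+s)$.
- A lower bound for all mergeable summaries shows that its length cannot be improved by more than a logarithmic factor.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. We do not require $\rho_X$ to have full support. Let $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ and $\mathbf u=\{u_j\}_{j=1}^n$ be i.i.d. samples from $\rho$ and $\rho_X$. Put $\mathbf x=\{x_j\}_{j=1}^m$ and $\bar n=\min\{m,n\}$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\max\{1,\sup_x\sqrt{K(x,x)}\}$. Define

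$$L_Kf=\int_Xf(x)K_x\,d\rho_X(x),\qquad L_K^{\mathbf u}f=\frac1n\sum_{j=1}^nf(u_j)K_{u_j},$$

and define $L_K^{\mathbf x}$ in the same way. The eigenvalues $\lambda_i$ of $L_K$ and $\lambda_i^{\mathbf u}$ of $L_K^{\mathbf u}$ are listed in non-increasing order and padded with zeros. The empirical features $\phi_i^{\mathbf u}$ are orthonormal eigenfunctions of $L_K^{\mathbf u}$ in $\mathcal H_K$ when $\lambda_i^{\mathbf u}>0$, and are zero otherwise.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The Hilbert–Schmidt norm and inner product carry the subscript $\mathsf{HS}$.

**Algorithm S-LESS.** Fix $\lambda,\gamma>0$ and integers $1\le k\le N$. Let $\Phi=(\phi_1^{\mathbf u},\dots,\phi_N^{\mathbf u})^T$ and $\Lambda=\operatorname{diag}(\lambda_i^{\mathbf u}+\lambda)_{i\le N}$. Set

$$\mathbf d=\frac1m\sum_{j=1}^my_j\Lambda^{-1/2}\Phi(x_j),\qquad H^{\mathbf x}=\frac1m\sum_{j=1}^m\Lambda^{-1/2}\Phi(x_j)\Phi(x_j)^T.$$

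The public counterpart of $H^{\mathbf x}$ is $H^{\mathbf u}=\Lambda^{-1/2}\operatorname{diag}(\lambda_i^{\mathbf u})_{i\le N}$. Let $\Pi$ be the projection onto the last $N-k$ coordinates of $\mathbb R^N$. Let $G_1,\dots,G_{Nk}$ be public $N\times N$ matrices with independent standard normal entries, independent of the data. The summary consists of $N+2Nk$ numbers:

$$\mathbf d,\qquad\text{the first $k$ columns of }H^{\mathbf x},\qquad\langle H^{\mathbf x}\Pi,G_j\rangle_{\mathsf{HS}}\quad(1\le j\le Nk).\tag{1}$$

From it we estimate the discrepancy $E=H^{\mathbf x}-H^{\mathbf u}$ by

$$\hat E=E(I-\Pi)+\frac1{Nk}\sum_{j=1}^{Nk}\langle E\Pi,G_j\rangle_{\mathsf{HS}}\,G_j\Pi.$$

The output is $\hat f=\hat c^T\Phi$, where $\hat c$ is the least-norm minimizer of

$$\big|(\Lambda^{1/2}+\hat E)c-\mathbf d\big|^2+\gamma^2|\Pi c|^2,\qquad c\in\mathbb R^N.\tag{2}$$

Replacing $\hat E$ and $\gamma$ by zero gives LESS. Taking $k=N$ gives regularized least squares on the span of the features.

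**Distributed learning and mergeable summaries.** Each entry of (1) is an average over the labeled sample. The sources may therefore compute their sums separately and add them. For the lower bound we keep only the following consequence of additivity, an exact form of mergeability [1].

A *$B$-bit mergeable scheme* first sees $\mathbf u$ and a random seed independent of the data. It chooses a map $\Psi$ from finite multisets in $X\times\mathbb R$ to a set with at most $2^B$ elements, such that

$$\Psi(\mathbf z'\cup\mathbf z'')\ \text{ is a function of }\ \big(\Psi(\mathbf z'),\Psi(\mathbf z'')\big).\tag{3}$$

Unions are taken with multiplicity. From $\mathbf u$, the seed and $\Psi(\mathbf z)$, the scheme computes a function $\hat f$ on $X$, which need not lie in $\mathcal H_K$. All maps are assumed measurable.

Section 2 states the results. Section 3 discusses implementation and earlier work, and Section 4 contains the proofs.

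## 2 Main Results

Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. Let $\mathcal N(\lambda)=\mathsf{Trace}(L_K(L_K+\lambda I)^{-1})$, and abbreviate $\mathcal N_+=\mathcal N(\lambda)+1$. We use the capacity, regularity and noise assumptions of [17].

**(A1)** *For some $0<s\le1$ and $C_1>0$, we have $\mathcal N(\lambda)\le C_1\lambda^{-s}$ for all $\lambda>0$.*

**(A2)** *For some $1/2\le r\le1$ and $R>0$, we have $f_\rho=L_K^rg_\rho$ with $\|g_\rho\|_\rho\le R$.*

Equivalently, $f_\rho$ has a version $L_K^{r-1/2}h\in\mathcal H_K$ with $\|h\|_K\le R$. We always use this version.

**(A3)** *$\int y^2d\rho<\infty$, and for some $M,\sigma>0$ and almost every $x$,*

$$\int\Big(e^{|y-f_\rho(x)|/M}-\frac{|y-f_\rho(x)|}M-1\Big)d\rho(y|x)\le\frac{\sigma^2}{2M^2}.$$

As in [17], the first two results allow $\mathbf u$ and $\mathbf z$ to be dependent.

**Theorem 2.1.** *Assume (A2) and (A3). Let $0<\delta<1$, and suppose that*

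$$\bar n\lambda\ge10\kappa^2\log\frac{48\mathcal N_+}\delta,\qquad\gamma\ge\kappa\sqrt{\frac{\mathcal N_+}{k\bar n}}.\tag{4}$$

*Then, with confidence $1-\delta$, the output of S-LESS satisfies*

$$\|\hat f-f_\rho\|_\rho\le C_0\Big\{(M+\sigma)\sqrt{\frac{\mathcal N_+}m}+R(\lambda+\lambda_{N+1})^r+R\gamma(\lambda+\lambda_{k+1})^{r-\frac12}\Big\}\log^3\frac{12}\delta,$$

*where $C_0$ is an absolute constant.*

Recall that $D_{m,n}=m^{s/(2r+s)}(m/\bar n)^{s/(2r+s-1)}$.

**Corollary 2.2.** *Assume (A1)–(A3), $0<\delta<1$, and*

$$\bar n\ge10\kappa^2m^{\frac1{2r+s}}\log\frac{48(C_1+1)m}\delta.\tag{5}$$

*Choose*

$$\lambda=m^{-\frac1{2r+s}},\quad N=\lceil\lambda^{-s}\rceil,\quad k=\Big\lceil(m/\bar n)^{\frac s{2r+s-1}}\Big\rceil,\quad\gamma=\kappa\sqrt{\frac{(C_1+1)N}{k\bar n}}.$$

*Then the summary (1) has at most $12D_{m,n}$ entries, and with confidence $1-\delta$,*

$$\|\hat f-f_\rho\|_\rho\le C_2\,m^{-\frac r{2r+s}}\log^3\frac{12}\delta.$$

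*The constant $C_2$ depends only on $\kappa$ and the constants in (A1)–(A3).*

This rate is minimax optimal even with full access to $\mathbf z$ [5].

To state the optimality of the length, fix $r,s,C_1,R,M,\sigma$. Let $\mathcal P_K$ be the class of distributions satisfying (A1)–(A3) with these constants. For independent $\mathbf u$ and $\mathbf z$, define

$$\mathcal E(m,n,B)=\sup_K\ \inf_{\text{schemes}}\ \sup_{\rho\in\mathcal P_K}\mathbb E\|\hat f-f_\rho\|_\rho^2.$$

The first supremum is over Mercer kernels on compact metric spaces with $\kappa=1$. The infimum is over $B$-bit mergeable schemes, which may depend on $K,m,n$ and the fixed constants.

**Theorem 2.3.** *There are $C_3$ and $m_0$, depending only on the fixed constants, such that the following hold for $m\ge m_0$.*

1. *If $n\ge C_3m^{1/(2r+s)}\log m$ and $B\ge C_3D_{m,n}\log m$, then*
$$\mathcal E(m,n,B)\le C_3\,m^{-\frac{2r}{2r+s}}.$$

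2. *If $n\ge m^{1/(2r+s)}$ and $1\le B\le D_{m,n}/C_3$, then*
$$\mathcal E(m,n,B)\ge\frac1{C_3}\Big(\frac{D_{m,n}}B\Big)^{\frac r{3r+2s}}m^{-\frac{2r}{2r+s}}.$$

**Remark 2.4.** The kernel used for Item 2 depends on $m,n,B$. We also construct one kernel that serves for all $m,n,B$, at the cost of a factor $(\log m)^{-2r}$ in the bound.

**Remark 2.5.** Up to the logarithm, the range of $n$ cannot be extended by any method whose output lies in the span of the $K_{u_j}$. Take $X=\{0,1\}$, $K(x,x')=xx'$, $\rho_X(\{1\})=p=1/(2n)$ and $f_\rho(x)=Rp^{r-1/2}x$. Then (A2) holds, and (A1) holds with $C_1=1$. With probability at least $1/2$, all $u_j$ vanish, and the error is then $R(2n)^{-r}$. So the minimax rate forces $n\gtrsim m^{1/(2r+s)}$.

## 3 Discussions and Comparisons

### 3.1 Implementation

If $v$ is a unit eigenvector of $\frac1n(K(u_j,u_{j'}))_{j,j'}$ with eigenvalue $\lambda_i^{\mathbf u}>0$, the corresponding feature is $(n\lambda_i^{\mathbf u})^{-1/2}\sum_jv_jK_{u_j}$. Thus $\hat f$ can be evaluated without the private inputs. Once a source has formed its part of $H^{\mathbf x}$, its Gaussian measurements cost $O(N^3k)$ operations. Problem (2) is linear least squares in $N$ unknowns.

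After the rounding in Section 4.1, the summary is a sum in a finite abelian group. This is the form required for secure aggregation [4]. We make no claim of differential privacy.

### 3.2 Related work and scope

The closest results are those of Qin and Guo [17] and of Rudi, Camoriano and Rosasco [18, Theorem 1]. The latter attain the minimax rate with about $m^{1/(2r+s)}$ uniformly sampled centers, or about $m^{s/(2r+s)}$ centers sampled by leverage scores. Their centers come from $\mathbf x$. Once the centers are fixed, the normal equations form an additive summary. The table ignores constants and logarithms.

| Method | Points used for the features | Summary length |
|---|---|---|
| LESS [17] | $n\ge\max\{m,m^{2/(2r+s)}\}$ | $m^{s/(2r+s)}$ |
| Uniform Nyström [18] | $m^{1/(2r+s)}$ | $m^{2/(2r+s)}$ |
| Leverage-score Nyström [18] | selected using $\mathbf x$ | $m^{2s/(2r+s)}$ |
| S-LESS, with matching lower bound | any $n\ge m^{1/(2r+s)}$ | $D_{m,n}$ |

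The two extreme values of $D_{m,n}$ agree with these earlier lengths. To our knowledge, the intermediate upper bounds and the lower bound for $n\ll m$ are new. For example, let $r=s=1/2$. The guarantee for LESS requires $n\ge m^{4/3}$, and the shorter Nyström summary has $m^{2/3}$ entries. With only $n=m^{5/6}$, S-LESS uses $O(m^{1/2})$ entries, and the exponent $1/2$ is optimal.

Aggregation of the full Gram matrix is also used in recent one-shot federated ridge regression [2]. The guarantees for averaging local estimators [6, 12] restrict the number of sources. Iterative methods [12, 19] need repeated access to the labeled data. Learning from sketched moments is the subject of compressive learning [9].

As for lower bounds, Li, Cai and Li [11] quantify the cost of a finite unlabeled sample in sparse linear regression, for the fixed summary of feature–label correlations. Clarkson and Woodruff [7] bound the space needed for streaming regression on worst-case inputs. Barnes, Han and Özgür [3] constrain the bits sent per observation. In Theorem 2.3 the data are i.i.d., the model is well specified, and the summary may be designed after seeing $\mathbf u$.

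Our proofs borrow several ideas. The Gaussian estimate in $\hat E$ is Mathé's Monte Carlo approximation method [13]. Treating a leading part exactly and sketching the remainder is familiar from trace estimation [14]. The lower bound uses a van Trees argument [8], an inequality from [3], and a common-component splitting in the spirit of [16].

Theorem 2.3 leaves a factor $\log m$ between the two lengths, and we do not claim that the exponent $r/(3r+2s)$ is sharp. Particular kernels may admit shorter summaries. Property (3) is essential, since a source holding all the data could simply send a fitted function.

## 4 Proofs of the Main Theorems

Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

### 4.1 The upper bounds

Put $L_\lambda=L_K+\lambda I$, $\ell=\log(12/\delta)$, $g_{\mathbf z}=\frac1m\sum_jy_jK_{x_j}$, and

$$\mathcal R_{\mathbf z}=\|L_\lambda^{-1/2}(g_{\mathbf z}-L_K^{\mathbf x}f_\rho)\|_K.$$

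**Lemma 4.1.** *Under the assumptions of Theorem 2.1, the following hold together with confidence $1-5\delta/6$, for both $\mathbf v=\mathbf u$ and $\mathbf v=\mathbf x$:*

$$\tfrac12L_\lambda\preceq L_K^{\mathbf v}+\lambda I\preceq\tfrac32L_\lambda,\tag{6}$$

$$\|L_\lambda^{-1/2}(L_K^{\mathbf v}-L_K)\|_{\mathsf{HS}}\le2\kappa\sqrt{\mathcal N_+\ell/\bar n},\tag{7}$$

$$\mathcal R_{\mathbf z}\le3(M+\sigma)\ell\sqrt{\mathcal N_+/m}.\tag{8}$$

*Proof.* We show that each of the five statements fails with probability at most $\delta/6$. The arguments for $\mathbf u$ and $\mathbf x$ are identical.

We use the Bernstein inequality of [21, Theorem 7.7.1], which extends to Hilbert–Schmidt operators by finite-dimensional approximation [15]. Let $Y_j$ be independent, centered and self-adjoint, with $\|Y_j\|\le b$ and $\sum_j\mathbb EY_j^2\preceq W$. Put $v=\|W\|$. Then, for $t\ge\sqrt v+b/3$,

$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|>t\Big)\le\frac{8\,\mathsf{Trace}(W)}v\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

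Take $Y_j=\frac1nL_\lambda^{-1/2}(K_{u_j}\otimes K_{u_j}-L_K)L_\lambda^{-1/2}$ and $b=\kappa^2/(n\lambda)\le1/10$. Then $\sum_j\mathbb EY_j^2\preceq bL_KL_\lambda^{-1}$. Raising the top eigenvalue of the right side to $b$ gives an operator $W$ with $v=b$ and trace at most $b\mathcal N_+$. For $t=1/2$, the probability is at most $8\mathcal N_+e^{-1/(10b)}\le\delta/6$. This proves (6).

By [20, Lemma 2], the average of $n$ independent copies of a Hilbert-valued variable $\xi$ with $\|\xi\|\le b$ is, with confidence $1-\delta/6$, within $2b\ell/n+\sqrt{2\ell\,\mathbb E\|\xi\|^2/n}$ of its mean. For $\xi=L_\lambda^{-1/2}K_u\otimes K_u$ we have $\|\xi\|_{\mathsf{HS}}\le\kappa^2/\sqrt\lambda$ and $\mathbb E\|\xi\|^2_{\mathsf{HS}}\le\kappa^2\mathcal N(\lambda)$. Since $n\lambda\ge10\kappa^2\ell$, this gives (7).

Finally, [17, Lemma 4.6], which is based on [5], states that with confidence $1-\delta/6$,

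$$\mathcal R_{\mathbf z}\le2(M+\sigma)\Big(\frac\kappa{m\sqrt\lambda}+\sqrt{\frac{\mathcal N(\lambda)}m}\Big)\ell.$$

Together with (4), this gives (8). □

**Lemma 4.2.** *For a fixed $F\in\mathbb R^{N\times N}$ and $t\ge1$, with confidence $1-3e^{-t}$,*

$$\Big\|\frac1{Nk}\sum_{j=1}^{Nk}\langle F,G_j\rangle_{\mathsf{HS}}G_j-F\Big\|\le\frac{13t}{\sqrt k}\|F\|_{\mathsf{HS}}.$$

*Proof.* Assume $\|F\|_{\mathsf{HS}}=1$ and put $p=Nk$. Write $G_j=g_jF+G_j^\perp$ with $g_j=\langle F,G_j\rangle_{\mathsf{HS}}$. The vector $g$ is standard normal and independent of the $G_j^\perp$. The matrix to be bounded equals

$$\Big(\frac{|g|^2}p-1\Big)F+\frac{|g|}pG^\perp,\qquad G^\perp=\frac1{|g|}\sum_jg_jG_j^\perp,$$

and $G^\perp$ has the law of $G_1^\perp$.

By [10, Lemma 1], $\big||g|^2-p\big|\le2\sqrt{pt}+2t$ with confidence $1-2e^{-t}$. On this event $|g|\le\sqrt p+\sqrt{2t}$. Jensen's inequality gives $\mathbb E\|G^\perp\|\le\mathbb E\|G_1\|\le2\sqrt N$. By Gaussian concentration, $\|G^\perp\|\le2\sqrt N+\sqrt{2t}$ with confidence $1-e^{-t}$. The two terms are then at most $4t/\sqrt k$ and $9t/\sqrt k$ in norm. □

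The next lemma is deterministic. Its parameter $\upsilon$ accounts for rounding.

**Lemma 4.3.** *Assume (A2) and (6). Let $\epsilon\ge0$ and $0\le\upsilon\le\sqrt\lambda/6$. Suppose that*

$$|\tilde{\mathbf d}-\mathbf d|\le\upsilon,\qquad|(\tilde E-E)v|\le\epsilon|\Pi v|+\upsilon|v|\quad\text{for all }v\in\mathbb R^N.$$

*Let $\tilde c$ minimize (2) with $(\tilde{\mathbf d},\tilde E)$ in place of $(\mathbf d,\hat E)$. Then*

$$\|\tilde c^T\Phi-f_\rho\|_\rho\le C\Big(1+\frac\epsilon\gamma\Big)\Big\{\mathcal R_{\mathbf z}+R(\lambda+\lambda_{N+1})^r+R(\epsilon+\gamma)(\lambda+\lambda_{k+1})^{r-\frac12}+\upsilon(1+\|f_\rho\|_K)\Big\}.$$

*Proof.* Let $A=L_K^{\mathbf u}+\lambda I$, and let $P_j$ be the orthogonal projection onto the span of the first $j$ features. By (6) and the min-max principle,

$$L_\lambda\preceq2A,\qquad\tfrac13A\preceq L_K^{\mathbf x}+\lambda I\preceq3A,\qquad\lambda_j^{\mathbf u}+\lambda\le\tfrac32(\lambda_j+\lambda).$$

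The function $t\mapsto t^{2r-1}$ is operator monotone, so $\|A^{1/2-r}f_\rho\|_K\le\sqrt2R$. Hence

$$\|A^t(I-P_j)f_\rho\|_K\le3R(\lambda+\lambda_{j+1})^{t+r-1/2},\qquad t\in\{0,\tfrac12\}.\tag{9}$$

Define $V:\mathbb R^N\to\mathcal H_K$ by $Vv=v^T\Phi$. Then $VV^*=P_N$, $A^tV=V\Lambda^t$, and

$$\mathbb M:=\Lambda^{1/2}+E=\Lambda^{-1/2}(V^*L_K^{\mathbf x}V+\lambda I).$$

We have $V^*L_K^{\mathbf x}V+\lambda I\succeq\Lambda/3$. On the coordinates of nonzero features this follows from $L_K^{\mathbf x}+\lambda I\succeq A/3$, and on the others it reads $\lambda\ge\lambda/3$. Therefore

$$|\mathbb Mv|\ge\tfrac13|\Lambda^{1/2}v|\quad\text{for all }v.\tag{10}$$

Put $c^*=V^*f_\rho$. Then

$$\mathbf d-\mathbb Mc^*=V^*A^{-1/2}\big[(g_{\mathbf z}-L_K^{\mathbf x}f_\rho)+L_K^{\mathbf x}(I-P_N)f_\rho-\lambda f_\rho\big].$$

Using (9), $\|A^{-1/2}L_K^{\mathbf x}A^{-1/2}\|\le3$ and $\lambda\|A^{r-1}\|\le\lambda^r$, we obtain

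$$|\mathbf d-\mathbb Mc^*|\le\sqrt2\,\mathcal R_{\mathbf z}+11R(\lambda+\lambda_{N+1})^r.$$

Also, $|\Pi c^*|\le\|(I-P_k)f_\rho\|_K$. Let $J^2$ be the value of the objective at $c^*$. By (9),

$$J\le|\mathbf d-\mathbb Mc^*|+3R(\epsilon+\gamma)(\lambda+\lambda_{k+1})^{r-1/2}+\upsilon(1+\|f_\rho\|_K).$$

Set $v=\tilde c-c^*$. Minimality gives $|(\Lambda^{1/2}+\tilde E)v|\le2J$ and $\gamma|\Pi v|\le2J$. Since $\upsilon|v|\le\frac16|\Lambda^{1/2}v|$, inequality (10) yields

$$\tfrac13|\Lambda^{1/2}v|\le2J+2J\epsilon/\gamma+\tfrac16|\Lambda^{1/2}v|.$$

So $|\Lambda^{1/2}v|\le12(1+\epsilon/\gamma)J$. The lemma follows from (9) and

$$\|V\tilde c-f_\rho\|_\rho\le\sqrt2\big(|\Lambda^{1/2}v|+\|A^{1/2}(I-P_N)f_\rho\|_K\big).\qquad\square$$

*Proof of Theorem 2.1.* We have $E=V^*A^{-1/2}(L_K^{\mathbf x}-L_K^{\mathbf u})V$. On the event of Lemma 4.1, this gives $\|E\|_{\mathsf{HS}}\le6\kappa\sqrt{\mathcal N_+\ell/\bar n}$.

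Condition on the data, and apply Lemma 4.2 with $F=E\Pi$ and $t=2\ell$. Outside a further event of probability at most $\delta/6$,

$$|(\hat E-E)v|\le C\gamma\ell^{3/2}|\Pi v|\quad\text{for all }v.$$

Now apply Lemma 4.3 with $\epsilon=C\gamma\ell^{3/2}$ and $\upsilon=0$, and use (8). □

*Proof of Corollary 2.2.* Since $\mathcal N_+\le(C_1+1)N$ and $N\le m$, both conditions in (4) hold. Since $\bar n\ge m^{1/(2r+s)}$, we have $k\le N$. The length of the summary is at most $3Nk\le12D_{m,n}$.

For $\lambda_j>0$, (A1) gives $j/2\le\mathcal N(\lambda_j)\le C_1\lambda_j^{-s}$. Thus $\lambda_j\le(2C_1/j)^{1/s}$. Up to constants of the kind allowed in $C_2$, it follows that $\lambda+\lambda_{N+1}\lesssim\lambda$ and $\lambda+\lambda_{k+1}\lesssim k^{-1/s}$. Consequently,

$$\gamma^2(\lambda+\lambda_{k+1})^{2r-1}\lesssim\frac N{\bar n}\,k^{-\frac{2r+s-1}s}\le\frac Nm\le2m^{-\frac{2r}{2r+s}}.$$

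All three terms in Theorem 2.1 are therefore $O(m^{-r/(2r+s)})$. □

*Proof of Theorem 2.3, Item 1.* Use the parameters of Corollary 2.2. For each observation, clip each of its summands in (1) to $[-m^3,m^3]$ and round it to a multiple of $m^{-4}$. Add the resulting integers modulo $2m^8+1$. This summary satisfies (3), has $O(D_{m,n}\log m)$ bits, and determines the rounded sums over $m$ observations.

We have $|\Phi(x)|\le1$, $\lambda\ge1/m$, $N\le\lceil\sqrt m\rceil$ and $\mathbb Ey^2\le R^2+\sigma^2$. By Markov's inequality, outside an event of probability $O(1/m)$, all $|y_j|\le m$ and all $\|G_j\|_{\mathsf{HS}}\le m^2$. In that case nothing is clipped. For large $m$, rounding then changes $\mathbf d$ and $\hat E$ by at most $\upsilon=1/m\le\sqrt\lambda/6$ in norm.

Since $2r+s>1$, condition (5) holds for all $\delta\ge1/m$ when $C_3$ and $m_0$ are large. By Lemma 4.3, the bound of Corollary 2.2 persists for these $\delta$, with a larger constant, off the exceptional event. Clip the output to $[-R,R]$, which contains the range of $f_\rho$. Integrating the tail bound gives mean squared error $O(m^{-2r/(2r+s)}+m^{-1})$. □

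### 4.2 The lower bound

We begin with a form of [3, Theorem 2].

**Lemma 4.4.** *Let $Y$ be a random vector with $\mathbb Ee^{t\cdot Y}\le e^{\Theta|t|^2/2}$ for all $t$. If the random variable $S$ takes at most $2^B$ values, then $\mathbb E|\mathbb E[Y|S]|^2\le2\Theta B$.*

*Proof.* Let $p_j=\mathbb P(S=j)>0$ and $\mu_j=\mathbb E[Y|S=j]$. Jensen's inequality gives $p_je^{t\cdot\mu_j}\le e^{\Theta|t|^2/2}$. Taking $t=\mu_j/\Theta$ yields $|\mu_j|^2\le2\Theta\log(1/p_j)$. Average over $j$, and bound the entropy by $B\log2$. □

**The kernel.** Put $\alpha=2r/s$ and $\beta=(2r+s-1)/s$. Both are at least one. Fix integers $1\le k\le N$ with $m_*:=N^{1+\alpha}\le m$, and set

$$q=k^{1-1/s},\qquad\tau^2=k^{-\beta},\qquad\vartheta^2=\frac1{qm_*},\qquad\varsigma^2=\frac kN.$$

Each of $q$, $\tau$, $\varsigma$ and $N\vartheta$ is at most one. Moreover,

$$q\tau^2=k^{-\alpha},\qquad N/\tau^2\le qm_*.\tag{11}$$

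Let $X=\{o\}\cup(\{1,\dots,k\}\times\{-1,1\}^N)$. Define $K=K_{N,k}$ by $K_o=0$ and

$$K((l,\omega),(l',\omega'))=\frac12\mathbf 1_{\{l=l'\}}+\frac{N^{-1/s}}{2q}\,\omega\cdot\omega'.$$

Then $K(x,x)\le1$. The elements of $\mathcal H_K$ vanish at $o$ and have the form

$$f_{\zeta,\theta}(l,\omega)=\zeta_l+\theta\cdot\omega,\qquad\|f_{\zeta,\theta}\|_K^2=2|\zeta|^2+2qN^{1/s}|\theta|^2.$$

This is linear regression on $k$ groups, with a common slope and separate intercepts.

**The prior.** Let $\pi(t)\propto(1-t^2)_+^4$ be a probability density, and let $\psi=\pi'/\pi$. Under $\pi$, the function $\psi$ has mean zero and a finite fourth moment. Draw all the variables

$$\theta_i/\vartheta,\qquad\zeta_l/\tau,\qquad\eta_{li}/\varsigma\qquad(1\le i\le N,\ 1\le l\le k)$$

independently from $\pi$.

Let $T$ be the smallest even integer with $T\ge C_*mk^{-1-\alpha}$, where $C_*\ge2$ is an absolute constant chosen in Lemma 4.5. Then

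$$C_*N\le C_*mq\tau^2\le kT\le2C_*mq\tau^2.\tag{12}$$

Take $kT$ indices $a$, called *atoms*, and assign $T$ of them to each group. Write $l(a)$ for the group of $a$. Given $(\theta,\zeta,\eta)$, draw independent signs with

$$\mathbb P(\omega_{ai}=\pm1)=\frac{e^{\pm\eta_{l(a)i}}}{2\cosh\eta_{l(a)i}},\qquad\text{and put}\qquad\xi_{ai}=\omega_{ai}-\tanh\eta_{l(a)i}.$$

Conditionally, $\xi_{ai}$ is centered with variance $\operatorname{sech}^2\eta_{l(a)i}\in[0.4,1]$. Define

$$\rho_X=(1-q)\delta_o+\frac q{kT}\sum_a\delta_{(l(a),\omega_a)}.$$

The label at $o$ is zero. Elsewhere it is $f_{\zeta,\theta}(x)$ plus standard normal noise. Note that $|f_\rho|\le\tau+N\vartheta\le2$.

**Lemma 4.5.** *Every marginal with $\rho_X(\{o\})=1-q$ satisfies (A1) with constant $2$. If in addition*

$$\|f_{\zeta',\theta'}\|_\rho^2\ge cq\big(|\zeta'|^2/k+|\theta'|^2\big)\quad\text{for all }\zeta',\theta',\tag{13}$$

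*then every $f_{\zeta,\theta}$ with $|\zeta_l|\le\tau$ and $|\theta_i|\le\vartheta$ satisfies (A2) with an absolute constant. For suitable absolute $C_*$ and $c$, (13) has prior probability at least $1-6e^{-N}$.*

*Proof.* Decompose $\mathcal H_K$ into its $\zeta$ and $\theta$ parts. A positive operator is dominated by twice its block diagonal. The doubled diagonal blocks of $L_K$ have dimension $j$ and trace $j^{1-1/s}$, for $j=k$ and $j=N$ respectively. Each contributes at most $\min\{j,j^{1-1/s}/\lambda\}\le\lambda^{-s}$ to the effective dimension. This proves (A1).

Inequality (13) says that $L_K\succeq\frac c2\operatorname{diag}(k^{-1/s}I,N^{-1/s}I)$. By operator monotonicity,

$$\|L_K^{1/2-r}f_{\zeta,\theta}\|_K^2\le C\big(k^{\beta-1}|\zeta|^2+qN^\alpha|\theta|^2\big)\le2C.$$

This proves (A2).

We turn to the probability of (13). A $p\times N$ matrix with independent centered entries bounded by $b$ has norm at most $Cb(\sqrt p+\sqrt N)$ with confidence $1-2e^{-N}$ [22, Theorem 4.4.5]. Apply this to $(\xi_{ai})$ given $\eta$, and to $(\tanh\eta_{li})$. With confidence $1-4e^{-N}$,

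$$\|(\omega_{ai})\|\le C\sqrt{kT}+C\varsigma\sqrt{TN}\le C\sqrt{kT}.\tag{14}$$

Next, pair the atoms within each group. Given $\eta$ and a unit vector $\theta'$, the $kT/2$ variables $(\theta'\cdot(\omega_a-\omega_{a'}))^2$ are independent and uniformly sub-exponential, with means at least $0.8$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^N$ points. Except with probability $2\cdot9^Ne^{-ckT}$, their average is within $0.2$ of its mean on the net, and hence within $0.4$ on the sphere. By (12), this probability is at most $2e^{-N}$ when $C_*$ is large.

On these events, put $\mathcal Q=\frac1{kT}\sum_a(\zeta'_{l(a)}+\theta'\cdot\omega_a)^2$. The inequality $x^2+y^2\ge(x-y)^2/2$, applied to each pair, gives $\mathcal Q\ge0.1|\theta'|^2$. By (14), we also have $|\zeta'|^2/k\le2\mathcal Q+C|\theta'|^2\le C\mathcal Q$. This proves (13). □

**The experiment.** Fix a $B$-bit mergeable scheme with $B\ge1$. We will bound its average risk under the prior, so we may fix its seed and clip its output to $[-2,2]$.

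Generate each of the $m+n$ inputs by choosing $o$ with probability $1-q$, and otherwise a uniform atom. Also choose a uniform test atom $a_0$, with group $l_0$. Let $\mathcal I$ record these choices, which are independent of the prior variables.

Let $U$ be the set of atoms chosen by $\mathbf u$, and let $m_a$ be the number of labeled observations at atom $a$. Their labels are

$$y_{aj}=\theta\cdot\omega_a+\varepsilon_{aj},\qquad1\le j\le m_a,$$

where, given $\mathcal I$ and the prior variables, the $\varepsilon_{aj}$ are independent normal with mean $\zeta_{l(a)}$ and variance one. Define

$$\chi=\mathbf 1_{\{a_0\notin U\}},\qquad\mathcal D=(\hat f-f_\rho)(l_0,\omega_{a_0}).$$

The average risk is at least $q\,\mathbb E\mathcal D^2$. Finally, put

$$e_l=\frac{\psi(\zeta_l/\tau)}\tau,\qquad Z_a=\sum_{j=1}^{m_a}(\varepsilon_{aj}-\zeta_{l(a)}),\qquad w_a=Z_a+e_{l(a)},\qquad\Delta=\sum_{a\notin U\cup\{a_0\}}w_a\xi_a.$$

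The next lemma is the only place where (3) is used. We split off a part of the sample whose law does not depend on the intercepts. The summary of that part cannot be adapted to them.

**Lemma 4.6.** *We have $\mathbb Ew_a^2\le C\tau^{-2}$ and*

$$\big(\mathbb E[\chi\mathcal D\,\xi_{a_0}\cdot\Delta]\big)^2\le C\,\mathbb E\mathcal D^2\cdot\frac{T\sqrt{BNk}}{\tau^2}.$$

*Proof. Step 1: a common component.* Let $Q_{a,t}$ be the joint density of $m_a$ independent normal variables with mean $t$ and variance one. Set $Q_{a,t}=1$ if $m_a=0$. Define

$$Q_a^*=\min_{|t|\le\tau}Q_{a,t},\qquad h_a=\frac{Q_a^*(\varepsilon_a)}{Q_{a,\zeta_{l(a)}}(\varepsilon_a)}.$$

The formula for a Gaussian likelihood ratio gives $1\ge h_a\ge\exp(-2\tau|Z_a|-2m_a\tau^2)$. Given $\mathcal I$, the variable $Z_a$ is centered normal with variance $m_a$, and is independent of $\zeta$. By (12), $m_a$ is binomial with mean at most $\tau^{-2}$. Since $\tau\le1$,

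$$\tau^4\,\mathbb E[w_a^4h_a^{-3}]\le C\,\mathbb Ee^{7\tau|Z_a|+6m_a\tau^2}\le C\,\mathbb Ee^{31m_a\tau^2}\le C\exp\frac{e^{31\tau^2}-1}{\tau^2}\le C.\tag{15}$$

This implies the first assertion.

Conditionally on all variables introduced so far, place each atom $a\notin U\cup\{a_0\}$ in a set $\mathcal A$, independently with probability $h_a$. Put $v_a=w_a/h_a$. The conditional mean of $\sum_{a\in\mathcal A}v_a\xi_a$ is $\Delta$, so

$$\mathbb E[\chi\mathcal D\,\xi_{a_0}\cdot\Delta]=\mathbb E\Big[\chi\mathcal D\,\xi_{a_0}\cdot\sum_{a\in\mathcal A}v_a\xi_a\Big].\tag{16}$$

Given $(\mathcal I,\zeta)$, an eligible atom belongs to $\mathcal A$ and has $\varepsilon_a\in d\varepsilon$ with probability $Q_a^*(\varepsilon)d\varepsilon$. This does not involve $\zeta$. Hence, given $\mathcal I$, the pair $(\mathcal A,(\varepsilon_a)_{a\in\mathcal A})$ is independent of $\zeta$. Also, given $\mathcal I$, the triple $(\zeta,\varepsilon,\mathcal A)$ is independent of $(\theta,\eta,\omega)$.

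Let $\mathcal F$ be the $\sigma$-field generated by

$$\mathcal I,\quad\theta,\quad\eta,\quad(\omega_a)_{a\in U},\quad\mathcal A,\quad(\varepsilon_a)_{a\in\mathcal A}.$$

Given $\mathcal F$, the three families

$$(\omega_a)_{a\in\mathcal A},\qquad(\omega_a)_{a\notin\mathcal A\cup U},\qquad\big(\zeta,(\varepsilon_a)_{a\notin\mathcal A}\big)\tag{17}$$

are therefore independent. The signs in them keep their product law given $\eta$, and $\zeta$ keeps its prior law.

*Step 2: merging.* Let $S$ be the value of $\Psi$ on the labeled observations at atoms in $\mathcal A$. The sample $\mathbf u$, and hence the map $\Psi$, is $\mathcal F$-measurable. So $S$ is determined by $\mathcal F$ and the first family in (17). By (3), $\mathcal D$ is determined by $\mathcal F$, $S$ and the other two families. The weights $v_a$, $a\in\mathcal A$, are determined by $\mathcal F$ and $\zeta$.

On the right of (16) we may thus replace $\xi_a$, for $a\in\mathcal A$, by $\bar\xi_a=\mathbb E[\xi_a|\mathcal F,S]$. Let $\mathcal A_l$ be the part of $\mathcal A$ in group $l$, and put $\bar\Delta_l=\sum_{a\in\mathcal A_l}v_a\bar\xi_a$. When $\chi=1$, the vector $\omega_{a_0}$ belongs to the second family, and $\xi_{a_0}$ is conditionally centered with covariance at most $I$. By the Cauchy–Schwarz inequality,

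$$\big(\mathbb E[\chi\mathcal D\,\xi_{a_0}\cdot\Delta]\big)^2\le\mathbb E\mathcal D^2\cdot\mathbb E\Big|\sum_l\bar\Delta_l\Big|^2.\tag{18}$$

*Step 3: orthogonality of the groups.* Let $\pi_\tau$ be the density of $\zeta_l$. For $a\in\mathcal A_l$,

$$v_a=\frac{\partial_t\big(\pi_\tau(t)Q_{a,t}(\varepsilon_a)\big)}{\pi_\tau(t)\,Q_a^*(\varepsilon_a)}\bigg|_{t=\zeta_l}.$$

As a function of $t$, this integrates to zero against $\pi_\tau$. Given $(\mathcal F,S)$, the vector $\bar\Delta_l$ depends only on $\zeta_l$, and $\zeta$ has its prior law. So the $\bar\Delta_l$ are conditionally independent and centered, and

$$\mathbb E\Big|\sum_l\bar\Delta_l\Big|^2=\sum_l\mathbb E|\bar\Delta_l|^2.\tag{19}$$

*Step 4: counting bits.* Put $\Delta_l=\sum_{a\in\mathcal A_l}v_a\xi_a$ and $W_l=\sum_{a\in\mathcal A_l}v_a^2$. Then $\bar\Delta_l=\mathbb E[\Delta_l|\mathcal F,\zeta,S]$. Given $(\mathcal F,\zeta)$, the $Nk$ coordinates $\Delta_{li}$ are independent and centered. By Hoeffding's lemma, the conditional moment generating function of $\Delta_{li}$ is at most $e^{W_lt^2/2}$.

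Fix $\Theta>0$. Apply Lemma 4.4, conditionally on $(\mathcal F,\zeta)$, to the vector formed by all groups with $W_l\le\Theta$. Use Jensen's inequality for the other groups. This gives

$$\sum_l\mathbb E|\bar\Delta_l|^2\le2\Theta B+N\sum_l\mathbb E\big[W_l\mathbf 1_{\{W_l>\Theta\}}\big]\le2\Theta B+\frac N\Theta\sum_l\mathbb EW_l^2.$$

By (15),

$$\mathbb EW_l^2\le T\sum_{a:\,l(a)=l}\mathbb E[w_a^4h_a^{-3}]\le CT^2\tau^{-4}.$$

Choose $\Theta=T\tau^{-2}\sqrt{Nk/B}$, and combine the result with (18) and (19). □

**Proposition 4.7.** *There is $N_0=N_0(r,s)$ with the following property. Suppose that*

$$N\ge N_0,\qquad1\le B\le\tfrac14Nk(m_*/m)^2,$$

*and that either $k=1$ or $nk^\beta\le m_*$. Then every $B$-bit mergeable scheme for $K_{N,k}$ has mean squared error at least $cN^{-\alpha}$ at some $\rho$. This $\rho$ satisfies (A1) and (A2) with absolute constants, and its noise is zero at $o$ and standard normal elsewhere.*

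*Proof.* The case $k=1$ needs only a simpler prior. Here $q=1$. Let $\rho_X$ be uniform on $X\setminus\{o\}$, let $\zeta=0$, and let $\theta$ be uniform on $\{\pm\vartheta\}^N$. Then (13) holds, and $\mathbf u$ is independent of $\theta$. The functions $\omega\mapsto\omega_i$ are orthonormal. By Lemma 4.4, applied given $\mathbf u$, the average risk is at least

$$\mathbb E\big|\theta-\mathbb E[\theta|\mathbf u,\Psi(\mathbf z)]\big|^2\ge(N-2B)\vartheta^2\ge\tfrac12N^{-\alpha}.$$

Now assume $nk^\beta\le m_*$, that is, $n/\tau^2\le m_*$, and use the prior constructed above. By (12), $\mathbb E|U|\le nq\le kT/2$. Hence $\mathbb E\chi\ge1/2$.

Given $\mathcal I$, let $\mathsf p$ be the joint density of $(\theta,\zeta,\eta,\omega,y)$. With $(\omega,y)$ held fixed, consider the differential operators

$$\nabla_i=\partial_{\theta_i}-\sum_l\tanh(\eta_{li})\,\partial_{\zeta_l}+\sum_le_l\,\partial_{\eta_{li}},\qquad1\le i\le N,$$

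and put $\Gamma_i=\nabla_i\log\mathsf p$. Direct differentiation gives

$$\partial_{\theta_i}\log\mathsf p=\frac{\psi(\theta_i/\vartheta)}\vartheta+\sum_aZ_a\omega_{ai},\qquad\partial_{\zeta_l}\log\mathsf p=e_l+\sum_{a:\,l(a)=l}Z_a,$$

$$\partial_{\eta_{li}}\log\mathsf p=\frac{\psi(\eta_{li}/\varsigma)}\varsigma+\sum_{a:\,l(a)=l}\xi_{ai}.$$

Therefore $\Gamma=\Gamma^0+\sum_aw_a\xi_a$, where

$$\Gamma_i^0=\frac{\psi(\theta_i/\vartheta)}\vartheta+\sum_le_l\Big(\frac{\psi(\eta_{li}/\varsigma)}\varsigma-\tanh\eta_{li}\Big).$$

No coefficient in $\nabla_i$ depends on the variable of its own partial derivative. Also, $\pi$ is continuously differentiable with compact support. Integration by parts thus gives $\mathbb E[G\Gamma_i]=-\mathbb E[\nabla_iG]$ for the bounded function $G=\chi\mathcal D\xi_{a_0i}$. Given $\mathcal I$, the value $\hat f(l_0,\omega_{a_0})$ depends only on $(\omega,y)$. Hence

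$$\nabla_i\mathcal D=-\xi_{a_0i},\qquad\nabla_i\xi_{a_0i}=-e_{l_0}\operatorname{sech}^2\eta_{l_0i}.$$

Summing over $i$, we obtain

$$\frac N5\le\mathbb E\big[\chi|\xi_{a_0}|^2\big]=\mathbb E\big[\chi\mathcal D\,(Y_1+Y_2+\xi_{a_0}\cdot\Delta)\big],\tag{20}$$

where

$$Y_1=w_{a_0}|\xi_{a_0}|^2-e_{l_0}\sum_i\operatorname{sech}^2\eta_{l_0i},\qquad Y_2=\xi_{a_0}\cdot\Big(\Gamma^0+\sum_{a\in U}w_a\xi_a\Big).$$

We bound the three terms. First, $|\xi_{a_0}|^2\le4N$, so Lemma 4.6 and (11) give

$$\mathbb EY_1^2\le CN^2/\tau^2\le CNqm_*.$$

Second, given $(\mathcal I,\theta,\zeta,\eta,\varepsilon)$, the vectors $\xi_a$ are independent and centered, with covariance at most $I$. The $e_l$ are independent and centered, and $U$ is independent of the $w_a$. Hence

$$\mathbb E[\chi Y_2^2]\le CN\Big(\frac1{\vartheta^2}+\frac k{\tau^2\varsigma^2}+\frac{nq}{\tau^2}\Big)\le CNqm_*.$$

Third, by (12) and the assumption on $B$, the factor in Lemma 4.6 satisfies

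$$\frac{T\sqrt{BNk}}{\tau^2}=N\sqrt{\frac B{Nk}}\cdot\frac{kT}{\tau^2}\le CNqm_*.$$

So (20) implies $N^2\le CNqm_*\,\mathbb E\mathcal D^2$. The average risk is thus at least

$$q\,\mathbb E\mathcal D^2\ge cN/m_*=cN^{-\alpha}.$$

The loss is at most $16$. By Lemma 4.5, distributions violating (13) contribute at most $96e^{-N}$ to the average. For $N\ge N_0$, this is less than half of the lower bound. □

*Proof of Theorem 2.3, Item 2.* We first match the prescribed constants. Multiplying the kernel by $b\le1$ and the labels by $b'$ multiplies the constant in (A1) by $b^s$, the constant in (A2) by $b'b^{-r}$, and the risk by $b'^2$. Centered normal noise of sufficiently small variance satisfies (A3) with the given $M$ and $\sigma$. Choose $b$, and then $b'$, small enough. Proposition 4.7 then holds within $\mathcal P_K$, with $c$ depending on the fixed constants.

Put $h=2(8B/D_{m,n})^{1/(4+3\alpha)}$. For large $C_3$ we have $h\le1$. Let $N$ be the largest power of two not exceeding $hm^{1/(1+\alpha)}$. Since $D_{m,n}\le m^{2/(1+\alpha)}$ and $h\ge D_{m,n}^{-1/7}$, we have $N\ge N_0$ for $m\ge m_0$. Write $t=Nm^{-1/(1+\alpha)}\in[h/2,h]$. Then $m_*/m=t^{1+\alpha}\le1$.

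Let $k$ be the largest power of two not exceeding $\max\{1,(m_*/n)^{1/\beta}\}$. Then either $k=1$ or $nk^\beta\le m_*$. Also $k\le N$, because

$$n\ge m^{1/(2r+s)}\ge N^{1/s}=m_*N^{-\beta}.$$

Since $\beta\ge1$, we have $k\ge\frac12t^{1+\alpha}(m/\bar n)^{1/\beta}$. Hence

$$\tfrac14Nk(m_*/m)^2\ge\tfrac18t^{4+3\alpha}D_{m,n}\ge B.$$

Proposition 4.7 now gives

$$\mathcal E(m,n,B)\ge cN^{-\alpha}\ge ch^{-\alpha}m^{-\alpha/(1+\alpha)}.$$

This is the assertion, since $\alpha/(4+3\alpha)=r/(3r+2s)$ and $\alpha/(1+\alpha)=2r/(2r+s)$. □

*Proof of Remark 2.4.* Take the union of the spaces above over all powers of two $k\le N$ with $N\ge2$, and identify their points $o$. Use the kernel $bK_{N,k}/\log_2N$ on each piece, and zero between different pieces. In the metric $\|K_x-K_{x'}\|_K$, only finitely many points lie outside any ball around $o$. So the space is compact and the kernel is continuous. On the piece $(N,k)$, multiply the labels by a further factor $(\log_2N)^{-r}$. The scaling argument above keeps the distributions in $\mathcal P_K$ and multiplies the risk by $(\log_2N)^{-2r}\ge(\log_2m)^{-2r}$. □
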